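# The Cost of Absent-Mindedness in Multi-Agent Influence Diagrams: A Threshold at Four Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammond et al. (2021) convert extensive form games into equivalent multi-agent influence diagrams, and propose an extension to absent-minded agents. We show that no exact extension exists with finite domains. We then study the *policy size* (the number of feasible context–action pairs) needed to preserve all expected utilities to within $\varepsilon$.

Suppose that each agent has at most one information set that can be revisited, and that it has two actions and is visited at most $d\ge2$ times. Up to constants depending on the game, the worst-case size is $\Theta(\log(1/\varepsilon))$ if recall in the diagram is unrestricted, and $\Theta(\varepsilon^{-1/2})$ if it must be perfect. Our main result concerns the case in between, where agents with perfect recall keep it and all others must have sufficient recall. The size is then $\Theta(\log(1/\varepsilon))$ for $d\le3$, but $\Theta(\varepsilon^{-1/4})$ for every $d\ge4$. With three actions, two visits can already force $\Omega(\varepsilon^{-1/4})$. All of these lower bounds hold for fixed two-player zero-sum games.

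## 1 Introduction

Multi-agent influence diagrams (MAIDs) were introduced by Koller and Milch [12] as a graphical alternative to extensive form games (EFGs). Part of the case for them is that little is lost by switching. Hammond, Fox, Everitt, Abate, and Wooldridge [7] give a procedure, **efg2maim**, that turns an EFG into an equivalent parametrised diagram, or MAIM, and argue that a MAIM need never be larger than the tree. Their Appendix A.3 extends the procedure to *absent-minded* agents, who may visit one information set several times [18]. A decision node stands for the behavioural strategy, and a chance node samples from it at each visit.

That decision node needs a continuum of values, whereas a MAIM has finite domains. The obvious repair is to discretise it, which for a binary choice takes about $\varepsilon^{-1/2}$ values to achieve error $\varepsilon$. One can instead use a separate decision node for each binary digit of the probability. This is exponentially smaller, but the decisions then strategically rely on one another. The agent loses *sufficient recall*, the property that allows its decisions to be optimised by backwards induction and that guarantees equilibria in behavioural policies [4, 16]. We ask whether a representation can be both small and have sufficient recall. The answer depends on how often the information set is visited.

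### 1.1 Contribution

We make three contributions. First, we observe that some absent-minded games have no equivalent finite MAIM, and define an approximate equivalence (Section 3.1). Second, we prove lower bounds on the policy size of approximately equivalent MAIMs, whatever their graph and parametrisation (Section 3.2). Third, we give transformations that match these bounds when each agent has at most one revisited information set, with two actions (Section 3.3). For such games the worst-case sizes are as follows.

| Recall required in the MAIM | Two or three visits | Four or more visits |
|---|---|---|
| None | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |
| Sufficient, and perfect for agents who had it | $\Theta(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-1/4})$ |
| Perfect | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/2})$ |

The middle row is the main result. The other two follow from familiar arguments and are included for comparison.

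### 1.2 Related Work

The equivalence results of [7] are developed further in [8]. Fox et al. [4] accommodate absent-mindedness by changing the model, so that several nodes share one decision rule. They also note that an agent without absent-mindedness always has a pure best response, which is the idea behind our Proposition 1. Gimbert, Paul, and Srivathsan [6] study the cost of converting imperfect recall games into games with A-loss recall, but exclude absent-mindedness. We know of no earlier quantitative bounds for removing it.

Single-agent diagrams with sufficient recall are known to admit dynamic and linear programming formulations [15, 17], and our Lemma 1 is a version of this fact. The resulting value functions are computed by circuits of minima and nonnegative linear combinations, which have been studied as input convex networks. The closest work there is by Hundrieser, Kong, and Schmidt-Hieber [11]. They approximate $x^2$ with $O(\log(1/\varepsilon))$ maxout units, and show that input convex ReLU networks need $\Omega(\varepsilon^{-1/2})$ units. Our bounds for two visits are game-theoretic counterparts of theirs, and our perfect recall bound uses the piece-counting argument found in [10, 11]. Our construction for three or more visits starts from cubic B-spline subdivision [14]. The new difficulty is to show that no policy can exploit what the agent forgets.

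Size lower bounds for such circuits are proved in [9], and depth lower bounds in [1, 19]. In particular, Valerdi [19] uses the rigidity of cyclic polytopes in dimension four, and quartics are also the obstruction in Fawzi's theorem on second-order cone representations [3]. We exploit the same geometry, but need a bound on size that is robust to approximation and holds at every depth. Extension complexity cannot supply it, since the cyclic polytope on $n$ equally spaced points in dimension four has an extended formulation of size $O(\log^2 n)$ [2].

## 2 Background

In this section we recall the two representations. The following example gives all of our quantitative lower bounds.

**Example 1 (Lane inspection).** *A memoryless autonomous car, the driver, passes $d$ identical junctions and picks one of $m$ lanes at each. An inspector secretly names a sequence of between $1$ and $d$ lanes, together with a sign $b\in\{-1,1\}$. If the driver's choices begin with this sequence, the driver receives $b$ and the inspector $-b$. Otherwise both receive $0$.*

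We call this game $\mathcal H_{m,d}$. All of the driver's nodes form one information set, so its behavioural strategy is a distribution $(p_1,\dots,p_m)$. For every monomial $\phi$ in these probabilities of degree between $1$ and $d$, the inspector has actions $(\phi,\pm)$ giving the driver expected utility $\pm\phi$. When $m=2$ we write $p$ for $p_1$.

### 2.1 Extensive Form Games

All EFGs are finite. An information set is **repeated** if some path from the root visits it more than once, in which case its agent is **absent-minded**. A **behavioural strategy** assigns a distribution over actions to each of an agent's information sets, and is sampled afresh at every visit. A **behavioural mixture** $\nu^i$ is a finitely supported distribution over agent $i$'s behavioural strategies, sampled once before play (cf. [4]). We identify a behavioural strategy with the point mass on it. We write $\mathcal U^j_{\mathcal G}(\nu)$ for agent $j$'s expected utility under a profile of independent mixtures.

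### 2.2 Multi-Agent Influence Diagrams

**Definition 1 ([7, 12]).** A **MAID** is a directed acyclic graph of chance, decision, and utility nodes. Each decision and utility node belongs to an agent, and utility nodes have no children. A **MAIM** adds a finite domain for each node, a conditional probability distribution (CPD) for each chance node, and a real function of its parents for each utility node.

We write $\mathbf{Pa}_V$ for the parents of $V$ and $\mathbf{Fa}_V=\mathbf{Pa}_V\cup\{V\}$. A **context** for a decision $D$ is an instantiation of $\mathbf{Pa}_D$, and a **decision rule** gives a distribution over $\mathrm{dom}(D)$ in each context. A **policy** $\pi^i$ gives a rule for each of agent $i$'s decisions. A profile $\pi$ induces a distribution $\Pr^\pi$, under which $\mathcal U^j_{\mathcal M}(\pi)$ is the expected sum of $j$'s utility nodes. A context is **feasible** if it has positive probability under some profile.

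The **policy size** $N(\mathcal M)$ is the number of pairs $(z,a)$ in which $z$ is a feasible context of some decision and $a$ is an action of that decision. It is the number of entries in a tabulated policy profile.

### 2.3 Relevance and Recall

**Definition 2 ([7, 12, 16]).** A node $V$ is **r-reachable** from a decision $D$ of agent $i$ if a new parent of $V$ would be d-connected, given $\mathbf{Fa}_D$, to a utility node of $i$ that descends from $D$. Agent $i$ has:

- **sufficient recall** if its decisions can be ordered so that $D_j$ is not r-reachable from $D_k$ whenever $j<k$;
- **perfect recall** if they can be ordered so that $\mathbf{Fa}_{D_j}\subseteq\mathbf{Pa}_{D_k}$ whenever $j<k$.

Perfect recall implies sufficient recall. We use two further standard facts. If a new parent of $V$ is d-separated from $\mathbf X$ given $\mathbf W$, then $\Pr(\mathbf X\mid\mathbf W)$, where defined, does not depend on the CPD of $V$ [5]. If an agent has perfect recall, then every finite mixture of its policies is matched by a single policy that induces the same joint distribution against all policies of the others (Kuhn's theorem [13]).

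## 3 Representing Absent-Minded Games

In this section we state our results and explain the ideas behind them. The transformations are specified in Appendix A, and the remaining proofs are given in full in Appendix B.

### 3.1 Approximate Equivalence

In [7], an EFG and a MAIM are *equivalent* if there is a bijection between strategy profiles and classes of policy profiles that preserves every agent's expected utility. In particular, the two have the same set of expected utility vectors.

**Proposition 1.** *There is a two-agent absent-minded EFG that is equivalent to no MAIM.*

*Proof.* Take the absent-minded driver of [18], who receives $0$ for exiting at the first junction, $4$ for exiting at the second, and $1$ for continuing at both. Add a passenger who makes no decisions, and who receives $1$ in the last case and $0$ otherwise. The expected utility vectors form the parabolic arc $\{(4p-3p^2,\,p^2):0\le p\le1\}$, whose convex hull has infinitely many extreme points. In a MAIM, every expected utility vector is a convex combination of those of the finitely many pure profiles. The convex hull is therefore a polytope. ∎

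Lemma 1 of [7] thus cannot cover absent-minded games unless infinite domains are allowed. We relax equivalence as follows.

**Definition 3.** A MAIM $\mathcal M$ is **$\varepsilon$-equivalent** to an EFG $\mathcal G$ with the same agents if, for each agent, there is a relation $\approx$ between its policies and its behavioural mixtures such that:

- every policy is related to some behavioural mixture;
- every behavioural strategy is related to some policy;
- if $\pi^i\approx\nu^i$ for all $i$, then $|\mathcal U^j_{\mathcal M}(\pi)-\mathcal U^j_{\mathcal G}(\nu)|\le\varepsilon$ for all $j$.

An equivalence in the sense of [7] that acts agent by agent is a $0$-equivalence. If $\pi$ is a Nash equilibrium of $\mathcal M$ and $\pi^i\approx\nu^i$ for all $i$, then no agent gains more than $2\varepsilon$ by deviating from $\nu$. Mixtures must be allowed here, because an absent-minded game can lack an equilibrium in behavioural strategies [4].

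We define three minimum policy sizes over MAIMs that are $\varepsilon$-equivalent to $\mathcal G$:

- $N_{\rm any}(\mathcal G,\varepsilon)$ imposes no condition.
- $N_{\rm suff}(\mathcal G,\varepsilon)$ requires sufficient recall of every agent, and perfect recall of every agent that has it in $\mathcal G$.
- $N_{\rm perf}(\mathcal G,\varepsilon)$ requires perfect recall of every agent.

Asymptotic notation refers to $\varepsilon\to0$ with the game fixed.

**Theorem 1.** *Let $d\ge2$. Then $N_{\rm any}(\mathcal H_{2,d},\varepsilon)=\Theta(\log(1/\varepsilon))$, $N_{\rm perf}(\mathcal H_{2,d},\varepsilon)=\Theta(\varepsilon^{-1/2})$, and*
$$N_{\rm suff}(\mathcal H_{2,d},\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon))&\text{if }d\le3,\\ \Theta(\varepsilon^{-1/4})&\text{if }d\ge4.\end{cases}$$
*Moreover, $N_{\rm suff}(\mathcal H_{m,d},\varepsilon)=\Omega(\varepsilon^{-1/4})$ for every $m\ge3$.*

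The theorem follows from Propositions 2 and 3 below, since $N_{\rm any}\le N_{\rm suff}$.

### 3.2 Lower Bounds

We first remove the graph from the problem, keeping only the way in which probability flows between contexts.

**Definition 4.** A **flow system** has finitely many contexts $z$, each with finitely many actions $a$. Its **pairs** are the tuples $e=(z,a)$ and a root $e_0$. It has weights $T(e,z)\ge0$ such that the arcs $z\to(z,a)$, together with the arcs $e\to z$ for $T(e,z)>0$, form an acyclic graph. Its **size** is the number of pairs other than $e_0$.

A policy $\pi(a\mid z)$ induces the **flow**
$$\mu_\pi(e_0)=1,\qquad \mu_\pi(z)=\sum_e\mu_\pi(e)T(e,z),\qquad \mu_\pi(z,a)=\mu_\pi(z)\pi(a\mid z).$$
For a real function $r$ on pairs, we write $J_\pi(r)=\sum_e\mu_\pi(e)r(e)$. The system is a **tree** if each $z$ has at most one $e$ with $T(e,z)>0$.

**Lemma 1.** *A single-agent MAIM $\mathcal M$ with sufficient recall gives a flow system of size at most $N(\mathcal M)$ and a function $r$ such that $\mu_\pi(e)=\Pr^\pi(e)$ and $\mathcal U_{\mathcal M}(\pi)=J_\pi(r)$ for every $\pi$. Under perfect recall the system is a tree.*

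In a two-agent MAIM the inspector may influence what the driver observes, so the weights can change with the inspector's policy. The next lemma shows that a single flow system nevertheless captures all of the inspector's actions. It is proved by differentiating at the inspector's uniform mixture, against which the driver is almost indifferent.

**Lemma 2.** *Let $\mathcal M$ be $\varepsilon$-equivalent to $\mathcal H_{m,d}$, with sufficient recall for the driver and perfect recall for the inspector. Let $\Phi$ be a nonempty set of monomials of degrees between $1$ and $d$. There are a flow system of size at most $N(\mathcal M)$, whose policies are restrictions of the driver's policies, and functions $r_\phi$ such that*
$$\Big|J_\pi(r_\phi)-\int\phi\,d\nu\Big|\le(1+2|\Phi|)\,\varepsilon\qquad\text{whenever }\pi\approx\nu\text{ and }\phi\in\Phi.$$
*If the driver has perfect recall, the system is a tree.*

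The main step concerns flow systems alone. For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 3.** *Consider a flow system of size $N$ and a number $\delta>0$. For each polynomial $f$ of degree at most two, let $r^f$ be a function on pairs, where each $r^f(e)$ is a quadratic form in $f$. Suppose that:*

1. *$J_\pi(r^f)\ge-\delta\|f\|_1^2$ for all $\pi$ and $f$;*
2. *for each $t\in[0,1]$ there is a policy $\pi_t$ with $|J_{\pi_t}(r^f)-f(t)^2|\le\delta\|f\|_1^2$ for all $f$.*

*Then $N+1>\delta^{-1/4}/200$.*

To see the idea, treat $r^f$ as a cost. Call $s$ the *owner* of a pair if $\pi_s$ sends the most flow through it. If there are few pairs, some $t$ is far from most owners. Under the cost $(p-s)^2/(t-s)^2$, the policy $\pi_t$ has regret about $1$. Almost none of it can be incurred at a pair owned by $s$, because $\pi_s$ would incur it too.

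We therefore follow $\pi_t$ through the system, always measuring its remaining regret with the cost of the current owner. When the owner changes from $s$ to $s'$, we pass through the cost $(p-s)^2(p-s')^2$, for which both $\pi_s$ and $\pi_{s'}$ are almost optimal. This is where four visits are used. Each change alters the remaining regret only slightly, so the regret is never used up. Yet none can remain at the end.

**Proposition 2.** *For $d\ge2$, we have $N_{\rm any}(\mathcal H_{2,d},\varepsilon)=\Omega(\log(1/\varepsilon))$ and $N_{\rm perf}(\mathcal H_{2,d},\varepsilon)=\Omega(\varepsilon^{-1/2})$. If $m=2$ and $d\ge4$, or if $m\ge3$ and $d\ge2$, then $N_{\rm suff}(\mathcal H_{m,d},\varepsilon)=\Omega(\varepsilon^{-1/4})$.*

### 3.3 Transformations

If a binary information set is visited at most $d$ times, every expected utility is a polynomial of degree at most $d$ in the probability $p$ used there. Let $\mathcal P_d$ be the space of these polynomials, with the supremum norm on $[0,1]$.

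The *subdivision process* of Appendix A.1 is a finite Markov decision process that stops by outputting a linear functional on $\mathcal P_d$. Let $J_\pi$ be its expected output under a policy $\pi$.

**Lemma 4.** *For each $d\ge2$ there is a constant $C$ with the following property. For every sufficiently small power of two $h_0$, the subdivision process satisfies, in the dual norm:*

1. *for every $p\in[0,1]$, some $J_\pi$ is within $Ch_0^2$ of evaluation at $p$;*
2. *every $J_\pi$ is within $Ch_0^2$ of a convex combination of evaluations.*

*The process has $O(\log(1/h_0))$ state–action pairs if $d\le3$, and $O(h_0^{-1/2})$ if $d\ge4$.*

The agent has in mind a point on a grid of spacing $h_0$, and chance repeatedly rounds this point to a grid twice as coarse. The state records only a residue of the current point and a block containing it. Digits that have been rounded away are forgotten, which keeps the process small.

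The danger is that the agent changes the point it has in mind after seeing how chance has rounded. We show that this pays only if the polynomial has four roots near the current block. For cubics that never happens. For higher degrees, we shrink the blocks as the grid coarsens, just fast enough to keep the gain at $O(h_0^2)$.

**Proposition 3.** *Every EFG $\mathcal G$ has $N_{\rm any}(\mathcal G,\varepsilon)=O(\log(1/\varepsilon))$. Suppose further that each agent has at most one repeated information set, which has two actions and is visited at most $d$ times on any path. Then $N_{\rm perf}(\mathcal G,\varepsilon)=O(\varepsilon^{-1/2})$ and $N_{\rm suff}(\mathcal G,\varepsilon)=O(\varepsilon^{-1/4})$. If $d\le3$, then $N_{\rm suff}(\mathcal G,\varepsilon)=O(\log(1/\varepsilon))$.*

## 4 Discussion and Conclusions

We have determined how far the conversion from EFGs to MAIMs can be extended to absent-mindedness at one binary information set per agent. With up to three visits, requiring sufficient recall costs only a constant factor in the worst case. From four visits on it costs exponentially more, although it still saves a square root over perfect recall. This supports the approach of Fox et al. [4], who treat shared decision rules as an addition to the model: ordinary nodes with sufficient recall cannot always simulate them cheaply.

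Our bounds count policy parameters, and do not concern the length of a succinct description of the diagram. The constructions preserve expected utilities approximately, and we make no claim that they preserve subgame or trembling hand perfection.

Two questions remain open. For three or more actions we do not know whether the exponent $1/4$ is tight. We also do not know whether the lower bound survives if the inspector is allowed to give up perfect recall.

## References

[1] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.

[2] Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich. Small extended formulations for cyclic polytopes. *Discrete & Computational Geometry* 53, 2015.

[3] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming* 175, 2019.

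[4] J. Fox, M. MacDermott, L. Hammond, P. Harrenstein, A. Abate, and M. Wooldridge. On imperfect recall in multi-agent influence diagrams. *TARK*, 2023. arXiv:2307.05059.

[5] D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks* 20, 1990.

[6] H. Gimbert, S. Paul, and B. Srivathsan. Simplifying imperfect recall games. *AAMAS*, 2025. arXiv:2502.13933.

[7] L. Hammond, J. Fox, T. Everitt, A. Abate, and M. Wooldridge. Equilibrium refinements for multi-agent influence diagrams: Theory and practice. *AAMAS*, 2021. arXiv:2102.05008.

[8] L. Hammond, J. Fox, T. Everitt, R. Carey, A. Abate, and M. Wooldridge. Reasoning about causality in games. *Artificial Intelligence* 320, 2023.

[9] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[10] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.

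[11] S. Hundrieser, I. Kong, and J. Schmidt-Hieber. Hyper input convex neural networks for shape constrained learning and optimal transport. arXiv:2604.26942, 2026.

[12] D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45, 2003.

[13] H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

[14] J. M. Lane and R. F. Riesenfeld. A theoretical development for the computer generation and display of piecewise polynomial surfaces. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 2, 1980.

[15] S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science* 47, 2001.

[16] B. Milch and D. Koller. Ignorable information in multi-agent scenarios. Technical report MIT-CSAIL-TR-2008-029, 2008.

[17] A. Parmentier, V. Cohen, V. Leclère, G. Obozinski, and J. Salmon. Integer programming on the junction tree polytope for influence diagrams. *INFORMS Journal on Optimization* 2, 2020.

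[18] M. Piccione and A. Rubinstein. On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior* 20, 1997.

[19] J. L. Valerdi. On minimal depth in neural networks. arXiv:2402.15315, 2024.

## A Transformations

### A.1 The Subdivision Process

**Constants.** Fix $d\ge2$. Let $\Gamma>0$ be the maximum of $\psi(u)-\psi''(u)/6$ over $|u|\le10d+2$ and all polynomials
$$\psi(u)=u^2\prod_{i=1}^{d-2}(1+\lambda_iu),\qquad|\lambda_i|\le1.$$
Choose an integer $K>10d$ with $K^2\ge2^{d+1}\Gamma$, and put $M=2K+2$. These constants depend only on $d$. Let $h_0\le1/(2K)$ be a power of two.

**States.** The *scales* are $h=h_0,2h_0,4h_0,\dots$.

- The *blocks* of scale $h$ are the closed dyadic subintervals of $[0,1]$ of length $L_h$, where $L_h=1$ if $d\le3$ and $L_h=h_0/h$ if $d\ge4$.
- A point of $h\mathbb Z$ is *$h$-interior* if it lies in a block of scale $h$, at distance at least $Kh$ from both ends.
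- A *cell* of scale $h$ consists of all the $h$-interior points of one block in one residue class modulo $Mh$.

The states of the process are the nonempty cells. A scale is *used* if it has one, that is, if $L_h\ge2Kh$.

**Rounding.** For $y\in h\mathbb Z$, define a random step $\xi$. If $y\in2h\mathbb Z$, it equals $-2h,0,2h$ with probabilities $\frac18,\frac34,\frac18$. Otherwise it equals $\pm h$ with equal probabilities. In both cases $y+\xi\in2h\mathbb Z$. Call $y$ *passable* if every possible $y+\xi$ is $2h$-interior. These points then lie in the same block of scale $2h$ as $y$.

**Outputs.** For $\phi\in\mathcal P_d$, put
$$c_h(x)=\phi(x)-\frac{h^2}{6}\phi''(x).$$
For fixed $h$ and $x$, this is a linear functional of $\phi$ that takes the value $1$ on $\phi=1$.

**Actions.** The initial decision either selects a cell of scale $h_0$, or stops at a non-interior point $x\in h_0\mathbb Z\cap[0,1]$ with output $\phi(x)$. A cell $S$ of scale $h$ has two kinds of action.

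- *Stop* at a non-passable point $y\in S$, with output $c_h(y)$.
- *Continue* with a *group*, meaning all the passable points of $S$ in one block of scale $2h$ and one residue class modulo $2Mh$. The law of $\xi$ is the same throughout a group. For each value of $\xi$, the translated group lies in one cell $S_\xi$ of scale $2h$. Chance draws $\xi$ and the process moves to $S_\xi$.

A cell has at most four groups. Its non-passable points are at distance less than $Mh$ from one of at most three ends of blocks of scale $2h$, so there are at most six of them. Every cell therefore has at most ten actions.

### A.2 EFG to MAIM

Let $\mathcal G$ satisfy the additional hypothesis of Proposition 3. A *selection* for an agent is a choice of one action at each of its non-repeated information sets. Given selections for all agents, each expected utility is a polynomial with one variable per absent-minded agent, of degree at most $d$ in each. We build a MAIM as follows.

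- Each agent has a parentless decision node at which it makes a selection. An agent without a repeated information set has no other decision.
- An absent-minded agent also makes the initial decision of its own subdivision process at that node. For each used scale $h$, it has a chance node $X_h$ and a decision $D_h$ whose only parent is $X_h$.
- The value of $X_h$ is the selection together with the current cell, or the symbol *done* if the process has stopped. Its parents are the family of the preceding decision. Actions are duplicated so that $D_h$ has ten in every context, and they have no effect after *done*.
- For each agent $j$, and each tuple consisting of one decision from every process, there is a utility node. Its parents are the families of these decisions and the decision nodes of the remaining agents. It is zero unless every process stops at the indicated decision. In that case it equals the tensor product of the outputs, applied to $j$'s expected utility polynomial for the selections made.

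## B Proofs

### B.1 Proof of Lemma 1

Call a decision *live* if it has a utility descendant. Other decisions affect neither utilities nor live decisions, so we ignore them. Order the live decisions $D_1,D_2,\dots$ as in the definition of sufficient recall.

Let $Y$ be a live decision or a utility node, and let $k=k(Y)$ be the largest index of a decision among its proper ancestors. If there is none, put $k=0$ and $\mathbf{Fa}_{D_0}=\varnothing$, and call the empty instantiation $e_0$.

We claim that $\Pr^\pi(\mathbf{Pa}_Y\mid\mathbf{Fa}_{D_k})$ is the same for all fully mixed $\pi$. Only the rules of ancestors of $Y$ can matter, and these have index at most $k$. A new parent of $D_k$ is d-separated from all remaining nodes by $\mathbf{Fa}_{D_k}$, so the rule of $D_k$ does not matter.

Now let $j<k$. Suppose that an active path, given $\mathbf{Fa}_{D_k}$, joins a new parent of $D_j$ to some $P\in\mathbf{Pa}_Y\setminus\mathbf{Fa}_{D_k}$. There is a directed path from $P$ through $Y$ to a utility node $U$, possibly $Y$ itself. It avoids $\mathbf{Fa}_{D_k}$, because $Y$ descends from $D_k$. Follow the first path until it meets the second, and then follow the second. This gives an active path to the descendant $U$ of $D_k$, so $D_j$ is r-reachable from $D_k$, a contradiction. The rule of $D_j$ therefore does not matter. Changing the rules one at a time proves the claim.

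Take as contexts the feasible contexts of the live decisions. If $z$ is a context of $Y$ and $e$ is a pair of $D_{k(Y)}$, put $T(e,z)=\Pr(z\mid e)$, and otherwise put $T(e,z)=0$. For a pair $e$ of $D_k$, put
$$r(e)=\sum_{U:\,k(U)=k}\mathbb E[U\mid e].$$
Both are computed under the uniform policy. The system is acyclic because $D_{k(Y)}$ is an ancestor of $Y$. The claim and the law of total probability give the two stated identities for fully mixed policies, and continuity extends them to all policies.

Under perfect recall, $\mathbf{Fa}_{D_{k(Y)}}\subseteq\mathbf{Pa}_Y$ for every live decision $Y$. Each context then determines its predecessor, so the system is a tree. ∎

### B.2 Proof of Lemma 2

For each $\omega\in\Phi\times\{+,-\}$, fix an inspector policy $\rho_\omega$ related to the pure action $\omega$. Let $y$ be a distribution with full support on these actions. By Kuhn's theorem there is a policy $\rho_y$ with
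$$\Pr^{\pi,\rho_y}=\sum_\omega y_\omega\Pr^{\pi,\rho_\omega}$$
for every driver policy $\pi$. Write $\mathcal U(\pi,y)$ for the driver's expected utility.

Fixing $\rho_y$ leaves a single-agent MAIM with sufficient recall. Lemma 1 gives weights $T_y$, a function $r_y$, and flows $\mu_{\pi,y}$. The set of pairs does not depend on $y$, since $y$ has full support. The flows are probabilities, so they are linear in $y$. By their definitions in Appendix B.1, $T_y$ and $r_y$ are ratios of linear functions with positive denominators, so they are differentiable.

Let $y_0$ be uniform. We use the flow system at $y_0$. Opposite signs cancel in $\mathcal H_{m,d}$, so $|\mathcal U(\pi,y_0)|\le\varepsilon$ for every $\pi$. Define, by backwards induction,
$$V(e)=r_{y_0}(e)+\sum_zT_{y_0}(e,z)V(z),\qquad V(z)=\min_aV(z,a).$$
For a pair $e=(z,a)$ put
$$\tilde r_y(e)=r_y(e)+\sum_{z'}T_y(e,z')V(z')-V(z),$$
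and for $e_0$ omit the last term. The flow equations show that the added terms cancel:
$$\mathcal U(\pi,y)=\sum_e\mu_{\pi,y}(e)\,\tilde r_y(e).\tag{1}$$
At $y_0$ we have $\tilde r_{y_0}(e)\ge0$ for $e\ne e_0$, while $\tilde r_{y_0}(e_0)=\min_\pi\mathcal U(\pi,y_0)\ge-\varepsilon$. Hence
$$\sum_{e\ne e_0}\mu_{\pi,y_0}(e)\,\tilde r_{y_0}(e)\le2\varepsilon.\tag{2}$$

Let $\partial$ be the derivative at $y_0$ in the direction that adds $\frac12$ to $y_{(\phi,+)}$ and subtracts $\frac12$ from $y_{(\phi,-)}$. Put $r_\phi=\partial\tilde r$. Differentiating (1) gives
$$\partial\,\mathcal U(\pi,\cdot)=J_\pi(r_\phi)+\sum_{e\ne e_0}\partial\mu_\pi(e)\,\tilde r_{y_0}(e).$$
If $\pi\approx\nu$, the left side is within $\varepsilon$ of $\int\phi\,d\nu$. By linearity,
$$|\partial\mu_\pi(e)|\le\tfrac12\big(\Pr\nolimits^{\pi,\rho_{(\phi,+)}}(e)+\Pr\nolimits^{\pi,\rho_{(\phi,-)}}(e)\big)\le|\Phi|\,\mu_{\pi,y_0}(e).$$
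By (2), the last sum therefore has absolute value at most $2|\Phi|\varepsilon$. The statement about trees is inherited from Lemma 1. ∎

### B.3 Proof of Lemma 3

**Step 1: regrets.** Fix $f$. Define the continuation cost of a policy $\pi$, and the optimal continuation cost, by
$$v_\pi(e)=r^f(e)+\sum_zT(e,z)v_\pi(z),\qquad v_\pi(z)=\sum_a\pi(a\mid z)v_\pi(z,a),$$
$$V(e)=r^f(e)+\sum_zT(e,z)V(z),\qquad V(z)=\min_aV(z,a).$$
Each $v_\pi(x)$ is a quadratic form in $f$. Define the nonnegative quantities
$$R_\pi(z)=v_\pi(z)-V(z),\qquad R_\pi(z,a)=v_\pi(z,a)-V(z),\qquad A(z,a)=V(z,a)-V(z).$$
At the root, put $A(e_0)=0$ and $R_\pi(e_0)=v_\pi(e_0)-V(e_0)=J_\pi(r^f)-\min_{\pi'}J_{\pi'}(r^f)$. Then
$$R_\pi(e)=A(e)+\sum_{(z,a)}T(e,z)\,\pi(a\mid z)\,R_\pi(z,a).\tag{3}$$

Expanding (3) writes $R_\pi(e_0)$ as a sum of nonnegative terms indexed by paths from the root. The paths through a given context or pair $x$ contribute $\mu_\pi(x)R_\pi(x)$, which is therefore at most $R_\pi(e_0)$.

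From now on we write the subscript $s$ for $\pi_s$ and show the dependence on $f$. The two hypotheses give
$$\mu_s(x)R_s(x;f)\le f(s)^2+2\delta\|f\|_1^2.\tag{4}$$

**Step 2: changing the cost.** Let $e=(z,a)$, let $s,t\in[0,1]$, and let $0\le\lambda\le\min\{\mu_t(e),\mu_s(z)\}$. Let $f,g$ have degree at most two and norm at most $\beta$, with $f(s)=g(s)=0$ and $f(t)=g(t)$. We claim that for $0<\eta\le1$,
$$\lambda R_t(e;f)\le(1+\eta)\,\lambda R_t(e;g)+\frac{36\,\delta\beta^2}{\eta}.\tag{5}$$

Consider $F(\cdot)=R_t(e;\cdot)-R_s(z;\cdot)$. The optimal costs cancel, so $F=v_t(e)-v_s(z)$ is a quadratic form. With $\tilde g=\sqrt\eta\,g-(f-g)/\sqrt\eta$, every quadratic form satisfies
$$F(f)=(1+\eta)F(g)+(1+1/\eta)F(f-g)-F(\tilde g).$$
Since regrets are nonnegative, it follows that
$$R_t(e;f)\le(1+\eta)R_t(e;g)+\tfrac2\eta R_t(e;f-g)+R_s(z;\tilde g)+R_s(z;f).$$
Here $f-g$ vanishes at $t$ and has norm at most $2\beta$. Both $\tilde g$ and $f$ vanish at $s$, and $\|\tilde g\|_1\le3\beta/\sqrt\eta$. After multiplication by $\lambda$, (4) bounds the last three terms together by $2\delta\beta^2(8/\eta+9/\eta+1)$. This proves (5).

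**Step 3: owners.** Put $n=2(N+1)$, and suppose for a contradiction that $\delta n^4\le10^{-8}$. For each pair $e$, including the root, choose an *owner* $s_e$ that maximises $\mu_s(e)$ over the grid $\{1/n,2/n,\dots,1\}$.

At least $n/2$ grid points are not owners. For such a point $t$, put $k_e=n|t-s_e|$, a positive integer. There are $n/2$ pairs, and $2\sum_{k\ge1}k^{-5/4}\le10$. By averaging we can therefore fix a non-owner $t$ with
$$\sum_ek_e^{-5/4}\le10.\tag{6}$$

Define
$$\ell_e(p)=\frac{p-s_e}{t-s_e},\qquad\Lambda(e)=\mu_t(e)R_t(e;\ell_e),\qquad\eta_e=\frac{k_e^{-3/2}}{400}.$$
Then $\ell_e(s_e)=0$, $\ell_e(t)=1$, and $\|\ell_e\|_1\le2n/k_e$. By (4), $\Lambda(e)\le2$ for every $e$. Comparing $\pi_t$ with the policy of the root's owner gives
$$\Lambda(e_0)\ge1-8\delta n^2.\tag{7}$$
Also $\mu_t(e)\le\mu_{s_e}(e)$, and $A(e;\ell_e)\le R_{s_e}(e;\ell_e)$ by (3). So (4) gives
$$\mu_t(e)A(e;\ell_e)\le8\delta n^2k_e^{-2}.\tag{8}$$

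**Step 4: changing the owner.** For pairs $e$ and $e'=(z,a)$, let
$$\lambda_{ee'}=\mu_t(e)\,T(e,z)\,\pi_t(a\mid z),$$
so that $\sum_e\lambda_{ee'}=\mu_t(e')$. By the choice of owners,
$$\lambda_{ee'}\le\mu_{s_e}(e)T(e,z)\le\mu_{s_e}(z),\qquad\lambda_{ee'}\le\mu_t(e')\le\mu_{s_{e'}}(e')\le\mu_{s_{e'}}(z).$$

We may thus apply (5) at $e'$ twice. First take $s=s_e$ and $(f,g)=(\ell_e,\ell_e\ell_{e'})$. Then take $s=s_{e'}$ and $(f,g)=(\ell_e\ell_{e'},\ell_{e'})$. In both cases use $\beta=4n^2/(k_ek_{e'})$ and $\eta=\sqrt{\eta_e\eta_{e'}}$.

The combined additive error is
$$(2+\eta)\frac{36\,\delta\beta^2}{\eta}\le4.8\cdot10^5\,\delta n^4(k_ek_{e'})^{-5/4}\le0.0048\,(k_ek_{e'})^{-5/4}.$$
The combined factor is $(1+\eta)^2\le(1+\eta_e)(1+\eta_{e'})$. Dividing by $1+\eta_e$, and using $1/(1+\eta_e)\ge1-\eta_e$, we obtain
$$(1-\eta_e)\,\lambda_{ee'}R_t(e';\ell_e)\le(1+\eta_{e'})\,\lambda_{ee'}R_t(e';\ell_{e'})+0.0048\,(k_ek_{e'})^{-5/4}.\tag{9}$$

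**Step 5: summation.** By (3),
$$\Lambda(e)=\mu_t(e)A(e;\ell_e)+\sum_{e'\ne e_0}\lambda_{ee'}R_t(e';\ell_e).$$
Multiply by $1-\eta_e$, sum over $e$, and apply (6), (8), and (9):
$$\sum_e(1-\eta_e)\Lambda(e)\le80\,\delta n^2+\sum_{e'\ne e_0}(1+\eta_{e'})\Lambda(e')+0.48.$$
Since $\Lambda(e)\le2$ and $\sum_e\eta_e\le1/40$, this yields
$$\Lambda(e_0)\le2\sum_e\eta_e\Lambda(e)+0.48+80\,\delta n^2\le0.58+80\,\delta n^2.$$
As $\delta n^2\le10^{-8}$, this contradicts (7). Hence $2(N+1)>\delta^{-1/4}/100$. ∎

### B.4 Proof of Proposition 2

The inspector has perfect recall in $\mathcal H_{m,d}$, so Lemma 2 applies to the MAIMs counted by $N_{\rm suff}$ and $N_{\rm perf}$.

**Sufficient recall, $m=2$ and $d\ge4$.** Apply Lemma 2 with $\Phi=\{p,p^2,p^3,p^4\}$. For $f$ of degree at most two, write $f^2=\sum_{k=0}^4q_kp^k$, so that $\sum_k|q_k|\le\|f\|_1^2$. Put
$$r^f=q_0\mathbf 1_{e_0}+\sum_{k=1}^4q_kr_{p^k},$$
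which is quadratic in $f$. If $\pi\approx\nu$, then $J_\pi(r^f)$ is within $9\varepsilon\|f\|_1^2$ of $\int f^2\,d\nu\ge0$. Taking $\pi_t\approx t$, the hypotheses of Lemma 3 hold with $\delta=9\varepsilon$.

**Sufficient recall, $m\ge3$ and $d\ge2$.** Let $\Phi$ consist of the six quadratic monomials in $p_1,p_2,p_3$. For $f(t)=f_0+f_1t+f_2t^2$, define the linear form
$$\hat f=f_0\,p_1+(f_0+f_1/2)\,p_2+(f_0+f_1+f_2)\,p_3.$$
At the strategy $((1-t)^2,\,2t(1-t),\,t^2,0,\dots,0)$ it equals $f(t)$. Let $\pi_t$ be a policy related to this strategy.

Let $r^f$ combine the $r_\phi$ using the coefficients of $\hat f^2$. Their absolute values sum to at most $9\|f\|_1^2$. Since $\hat f^2\ge0$ at every strategy, Lemma 3 applies with $\delta=9\cdot13\,\varepsilon$.

**Perfect recall.** Apply Lemma 2 with $\Phi=\{p,p^2\}$ to obtain a tree of size $N$. For $s\in\mathbb R$, let $V_s(x)$ be the optimal continuation cost from $x$ under $r_{p^2}-2s\,r_p$. This is concave and piecewise linear in $s$. Let $b(x)$ be its number of breakpoints.

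A sum has at most as many breakpoints as its terms together. A minimum of concave piecewise linear functions has at most as many pieces as its terms together. Hence
$$b(e)\le\sum_{z:\,T(e,z)>0}b(z),\qquad b(z)\le\sum_a\big(b(z,a)+1\big).$$
In a tree this gives $b(e_0)\le N$, so $V_s(e_0)$ is affine on a subinterval of $[0,1]$ of length at least $1/(N+1)$.

For $s\in[0,1]$, $V_s(e_0)$ is within $15\varepsilon$ of $\min_p(p^2-2sp)=-s^2$. On an interval of length $l$, every affine function differs from $-s^2$ by at least $l^2/8$ somewhere. Thus $(N+1)^2\ge1/(120\varepsilon)$.

**Unrestricted recall.** Take inspector policies $\rho$ and $\rho'$ related to $(p^2,+)$ and $(p,-)$. Writing $\mathcal U$ for the driver's expected utility, the function
$$s\mapsto\min_\pi\big[\mathcal U(\pi,\rho)+2s\,\mathcal U(\pi,\rho')\big]$$
is within $3\varepsilon$ of $-s^2$ on $[0,1]$. The minimum is attained at a pure policy. If the policy size is $N$, at most $2^N$ pure policies differ on feasible contexts. The function therefore has at most $2^N$ pieces, and so $4^N\ge1/(24\varepsilon)$. ∎

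### B.5 Proof of Lemma 4

Throughout, $\|\phi\|$ is the supremum norm on $[0,1]$ and $B=\|\phi''''\|$. All norms on $\mathcal P_d$ are equivalent, so $B$ and $\|\phi''\|$ are $O(\|\phi\|)$.

**Size.** Scale $h$ has at most $M/L_h$ cells, each with at most ten actions. If $d\le3$, there are $O(\log(1/h_0))$ used scales, each with at most $M$ cells. If $d\ge4$, the used scales satisfy $h^2\le h_0/(2K)$, and the geometric sum of $Mh/h_0$ over them is $O(h_0^{-1/2})$.

**The subdivision identity.** The step from $y\in h\mathbb Z$ has $\mathbb E\xi=\mathbb E\xi^3=0$, $\mathbb E\xi^2=h^2$, and $\mathbb E\xi^4\le4h^4$. If $y$ is $h$-interior, Taylor's theorem gives
$$\Big|\mathbb E\,\phi(y+\xi)-\phi(y)-\tfrac{h^2}2\phi''(y)\Big|\le\tfrac16Bh^4,\qquad\big|\mathbb E\,\phi''(y+\xi)-\phi''(y)\big|\le\tfrac12Bh^2.$$
Combining these,
$$\big|\mathbb E\,c_{2h}(y+\xi)-c_h(y)\big|\le Bh^4.\tag{10}$$
Let $E_h$ be the sum of $B(h')^4$ over the used scales $h'\ge h$. Then $E_h\le Bh_0^2$. Indeed, $B=0$ if $d\le3$, and $(h')^2\le h_0/(2K)$ if $d\ge4$.

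**Part 1.** Given $p$, let the initial decision randomise, with mean $p$, between the neighbouring points of $h_0\mathbb Z$. It stops at the chosen point if that point is not interior, and otherwise selects its cell. At a cell of scale $h$, take the action containing the point of the cell within $2h$ of $p$. There is at most one such point, because $M>4$.

Under this policy the process tracks the repeatedly rounded point, whose distance from $p$ at scale $h$ is at most $h_0+2(h-h_0)\le2h$. By (10), the expected output from an interior starting point $y$ is within $Bh_0^2$ of $c_{h_0}(y)$. Replacing $c_{h_0}$ by $\phi$ and interpolating linearly each cost $O(h_0^2\|\phi\|)$. This proves part 1.

**Part 2: reduction to real-rooted polynomials.** It suffices to prove
$$J_\pi(\phi)\ge-O(h_0^2\|\phi\|)\qquad\text{for all }\pi\text{ and all }\phi\in\mathcal P_d\text{ that are nonnegative on }[0,1].\tag{11}$$
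Since $J_\pi(1)=1$, applying (11) to $\phi-\min\phi$ gives $J_\pi(\phi)\ge\min\phi-O(h_0^2\|\phi\|)$ for every $\phi$. Part 2 then follows by the separation theorem, applied to the compact convex hull of the evaluations.

Every nonnegative $\phi$ is a sum of at most $d+1$ polynomials on extreme rays of the cone of nonnegative polynomials, each of norm at most $\|\phi\|$. An extreme polynomial has $d$ roots in $[0,1]$, counted with multiplicity. Otherwise, let $\phi_1$ be the product of the linear factors for its roots in $[0,1]$. We could perturb it in both directions by small multiples of $\phi_1$ and of $x\phi_1$, and these are not both proportional to it.

We may therefore assume that $\phi\ne0$ has all its $d$ roots in $[0,1]$. Those in $(0,1)$ have even multiplicity. The identity
$$\frac{\phi''(x)}{\phi(x)}=\sum_{i\ne j}\frac1{(x-r_i)(x-r_j)},$$
over the roots $r_i$, shows that
$$0.99\,\phi(x)\le c_h(x)\le1.01\,\phi(x)\qquad\text{if }x\in[0,1]\text{ is at distance at least }8dh\text{ from every root.}\tag{12}$$

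Let $W(S)$ be the minimum expected output on $\phi$ from the cell $S$. Call a block of length $L$ *sparse* if at most three roots, counted with multiplicity, are at distance at most $L$ from it. Otherwise call it *crowded*.

**Part 2: sparse blocks.** Let $I$ be a sparse block of scale $h_*$ and length $L$. We claim that every cell $S\subseteq I$ of scale $h_*$ satisfies
$$W(S)\ge-\frac{h_*^2}{6}\max_I|\phi''|-Bh_0^2.\tag{13}$$
Every cell reachable from $S$ lies in $I$. For $h\ge h_*$, every $h$-interior point of $I$ is at distance at least $Kh$ from both ends of $I$. If the interior of $I$ contains no root, then (12) shows that all reachable outputs are nonnegative, and (13) holds.

Otherwise the interior of $I$ contains exactly one root $x_0$, of multiplicity two. Write $\phi(x)=(x-x_0)^2\rho(x)$, and put $\kappa=\rho(x_0)>0$ and $\theta_h=\Gamma\kappa h^2$. We establish two facts for every $h\ge h_*$ and every $h$-interior point $x\in I$.

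*(a) If $|x-x_0|\ge Kh$, then $c_h(x)\ge\theta_h$.*

Each root $r$ of $\rho$ satisfies
$$\frac{|x-r|}{|x_0-r|}\ge\frac{|x-r|}{|x-r|+|x-x_0|}.$$
This is at least $\frac12$ if $r$ is further than $L$ from $I$. At most one root of $\rho$ is nearer. For that root $|x-r|\ge Kh$, so the ratio is at least $Kh/(2|x-x_0|)$. Therefore
$$\phi(x)\ge2^{-d}\kappa\,Kh\,|x-x_0|\ge2^{-d}\kappa K^2h^2\ge2\theta_h,$$
and (12) gives (a).

*(b) If $c_h(x)<\theta_h/4$ and $|x'-x|\le2h$, then $c_h(x')\le\theta_h$.*

Suppose first that $|x-x_0|\ge10dh$. Then every root is at least $10dh$ from $x$ and at least $8dh$ from $x'$. So $\phi(x')\le(1+\frac1{5d})^d\phi(x)$, and (12) gives $c_h(x')\le2c_h(x)<\theta_h$.

Suppose instead that $|x-x_0|<10dh$. Then every root $r$ of $\rho$ has $|x_0-r|\ge(K-10d)h\ge h$. Hence $\psi(u)=\phi(x_0+hu)/(\kappa h^2)$ has the form used to define $\Gamma$. Writing $x'=x_0+hu$, we have $|u|\le10d+2$, and so
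$$c_h(x')=\kappa h^2\big(\psi(u)-\psi''(u)/6\big)\le\theta_h.$$
This proves (b).

We now show, by induction from the coarsest scale, that every cell $S\subseteq I$ of scale $h\ge h_*$ satisfies
$$W(S)\ge\min\Big\{\theta_h,\ \min_{y\in S}c_h(y)\Big\}-E_h.\tag{14}$$
Stopping actions meet this bound. Consider a continuing action, put $H=2h$, and let $w_\xi=\min\{\theta_H,\min_{S_\xi}c_H\}$. By induction, the action has value at least $\mathbb E\,w_\xi-E_H$. If every $w_\xi$ is at least $\theta_H/4=\theta_h$, the bound holds.

Otherwise there are a step $\xi_0$ and a point $x\in S_{\xi_0}$ with $c_H(x)<\theta_H/4$. By (a), $|x-x_0|<KH$. Put $y=x-\xi_0$. This point is congruent modulo $MH$ to the points of the group. It lies in the same block of scale $H$ as $x$, at distance at least $KH-2h\ge Kh$ from its ends. Thus $y\in S$, and its step has the same law as that of the group.

For every possible $\xi$, the point $y+\xi$ is within $2H$ of $x$, so $c_H(y+\xi)\le\theta_H$ by (b). Any point of $S_\xi$ other than $y+\xi$ differs from it by at least $MH$. Such a point is at least $(M-2-K)H=KH$ from $x_0$, so it has $c_H\ge\theta_H$ by (a). Consequently $w_\xi\ge c_H(y+\xi)$ for every $\xi$.

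By (10), $\mathbb E\,w_\xi\ge c_h(y)-Bh^4$. As $E_h=E_H+Bh^4$, this proves (14). Since $\phi\ge0$ and $\theta_{h_*}>0$, (13) follows.

**Part 2: crowded blocks.** These occur only for $d\ge4$, so $hL_h=h_0$. Let $I$ be a crowded block of scale $h$. By Rolle's theorem, $\phi''$ has two zeros in $[0,1]$, counted with multiplicity, within $L_h$ of $I$. The error formula for linear interpolation gives
$$\max_I|\phi''|\le\tfrac B2(2L_h)^2=2BL_h^2.$$

Every stopping action at a cell of scale $h$ in $I$ therefore outputs at least $-Bh_0^2/3$. By (13), every successor cell in a sparse block has value at least
$$-\frac{(2h)^2}{6}\cdot2BL_h^2-Bh_0^2\ge-3Bh_0^2.$$
Induction from the coarsest scale now gives $W(S)\ge-3Bh_0^2$ for every cell whose block is crowded.

Together with (13) at scale $h_0$, this bounds the value of every cell available to the initial decision by $-O(h_0^2\|\phi\|)$ from below. The initial stopping actions have nonnegative outputs. This proves (11). ∎

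### B.6 Proof of Proposition 3

**Unrestricted recall.** For each action at each information set, give its agent $k$ parentless binary decision nodes, encoding a weight in $\{1,\dots,2^k\}$. Normalising the weights defines a behavioural strategy profile. Give each agent one utility node, equal to its expected utility in $\mathcal G$ under that profile.

Relate each policy to the mixture it induces. Also relate each behavioural strategy to a pure policy that encodes it to within $O(2^{-k})$. Expected utilities are Lipschitz in the strategies, so $k=\log_2(1/\varepsilon)+O(1)$ suffices.

For the other two bounds, note that an agent's behavioural strategy has the same effect as drawing a selection in advance, with independent coordinates, and using some probability $p$ at its repeated information set, if it has one.

**Perfect recall.** Give each agent a single parentless decision node. It chooses a selection and, if the agent is absent-minded, a point of $h_0\mathbb Z\cap[0,1]$. Define utilities as above. Every policy is then a behavioural mixture. Any $p$ is imitated to within $O(h_0^2)$ by randomising, with mean $p$, between the neighbouring grid points. Taking $h_0=\Theta(\sqrt\varepsilon)$ gives policy size $O(\varepsilon^{-1/2})$.

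**Sufficient recall.** Use the MAIM of Appendix A.2. An agent without a repeated information set has one decision, and hence perfect recall. This includes every agent with perfect recall in $\mathcal G$.

For any other agent, consider a path from a new parent of an earlier decision to a utility descendant of $D_h$. A utility node in the interior of the path is a collider without descendants, and blocks it. If there is none, the path stays within that agent's process until its last node. It must then pass through $X_h$ and leave along an outgoing edge, so it is blocked by $\mathbf{Fa}_{D_h}$. The agent therefore has sufficient recall.

A policy consists of a distribution over selections and, for each selection, a policy of the subdivision process. Replace the expected output of each of these by the mixture from part 2 of Lemma 4, and relate the policy to the resulting behavioural mixture. Also relate each behavioural strategy to the policy that draws its selection and then follows part 1 of Lemma 4.

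The processes of different agents are independent, and each stops exactly once. Conditional on the selections, agent $j$'s expected utility is therefore the tensor product of the expected outputs, applied to $j$'s polynomial. For related profiles, each factor is within $Ch_0^2$ of integration against the corresponding mixture. Expected utilities in the two games thus differ by $O(h_0^2)$, with a constant depending on $\mathcal G$.

Choose a power of two $h_0=\Theta(\sqrt\varepsilon)$ that makes this error at most $\varepsilon$. The number of selections is a constant, and each scale adds one context for *done*. By Lemma 4, the policy size is $O(\log(1/\varepsilon))$ if $d\le3$, and $O(\varepsilon^{-1/4})$ otherwise. ∎
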